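# On Modal Logics for Qualitative Possibility and Sugeno Integrals in a Real-Valued Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Hájek, Harmancová, Esteva, Garcia and Godo axiomatized Zadeh's possibility of fuzzy propositions over finitely many truth values. We extend their theorem to real values and to other uncertainty measures, keeping nested modalities and crisp comparisons. Over finitely valued Łukasiewicz logic, real-valued Łukasiewicz logic with $\Delta$, and ŁΠ, five schemata and a monotonicity rule axiomatize the Sugeno integral for consequence from finitely many premises. They remain complete when any finite set of laws on the measures of crisp events is added, and we characterize the infinite sets of laws for which this holds. For possibility distributions three schemata suffice, and one infinitary rule gives completeness for arbitrary theories in a countable language. We also axiomatize the comparative logic $QFL_2$ in its own language. The finitary calculi for possibility have complete variants over plain real-valued Łukasiewicz logic.

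## 1 INTRODUCTION

A logic for reasoning with both vagueness and uncertainty has to say how a measure of crisp events extends to fuzzy ones. In possibility theory the usual answer is that of [Zadeh, 78]: $\Pi(A)=\sup_w(\pi(w)\wedge\|A\|_w)$. This is a special case of the integral of [Sugeno, 74], which makes sense for every monotone set function.

In [Hájek et al., 94], $\Pi(A)$ is taken as the truth value of a modal formula $\Diamond A$. The main result there is the completeness of a system MVKD45 over $n$-valued Łukasiewicz logic, in which a comparative logic $QFL_2$ is faithfully interpreted. Finiteness is built into the axioms, since one of them runs through all evaluations of the atoms. The authors ask for axioms avoiding this enumeration, for an axiomatization of $QFL_2$ in its own language, and for a treatment of real values (their questions (1), (3) and (4)).

Later work has gone in several directions. Finite MTL-chains, with a different reading of the modalities, are treated in [Bou, Esteva & Godo, 15]. Possibilistic Sugeno integrals of $n$-valued events are treated in [Flaminio, Godo & Marchioni, 11]. Over Gödel logic, where negation is not involutive, [Rodriguez et al., 22] prove real-valued possibilistic completeness, and [Dubois, Godo & Rico, 26] consider implication-based integrals for monotone set functions. Over real-valued Łukasiewicz logic, [Castaño, Díaz Varela & Savoy, 24] prove finitary and infinitary completeness theorems for S5, extending a theorem of Rutledge. This is the case $\pi=1$, without crisp comparisons. The Sugeno integral for probabilities is known as the modality *generally*; see [Gebhart, Schröder & Wild, 25] for decision procedures over a weaker propositional base.

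In the present paper we show that completeness needs neither finitely many values nor possibility measures. Theorem 4.3 says that, over three propositional bases having crisp comparisons, a calculus for the Sugeno integral is complete for finite premise sets exactly when it proves the valid laws about crisp events. This is always so for a class of measures defined by finitely many laws. Thus one theorem covers arbitrary capacities, maxitive and minitive capacities, probabilities and (by a slight extension) belief functions. It may be compared with the two-valued completeness theorem of [Lewis, 74] for non-iterative axioms. We then treat possibility distributions and answer the three questions above. With real values and crisp comparisons their logic lacks the finite model property, so the finite embeddability argument used for S5 is not available. Instead we use quantifier elimination to bound approximation errors from below by formulas, and an axiom that doubles such errors.

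Section 2 describes the propositional calculi and Section 3 the models. Section 4 proves the general theorem. Section 5 deals with MVKD45, MVS5 and $QFL_2$. Some open questions close the paper.

## 2 THE UNDERLYING PROPOSITIONAL CALCULI

We write $V$ for the set of truth values. The following are our *calculi with coefficients*:

- $Ł_n$, with $V=\{0,1/(n-1),\dots,1\}$;
- $Ł_\Delta$, Łukasiewicz logic on $V=[0,1]$ with the connective $\Delta$;
- $Ł\Pi$, which has in addition the product and its residuum.

Here $\Delta A$ has value 1 if $A$ has value 1, and 0 otherwise. It is the coefficient $(1)$ of [Hájek et al., 94] and is definable in $Ł_n$. Plain Łukasiewicz logic $Ł_\infty$ on $[0,1]$ is used only in Lemma 2.2 and Section 5.

*False* is a primitive constant. The connectives $\oplus$ and $\ominus$ are truncated sum and difference, and $kA$ is $A\oplus\dots\oplus A$ with $k$ summands. We write $[A\le B]$ for $\Delta(A\to B)$, and define $[A<B]$ and $[A=B]$ accordingly. A formula is *crisp* if it takes only the values 0 and 1. We put $\inf\emptyset=1$ and $\sup\emptyset=0$.

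Each of the four calculi has a finite Hilbert system that is complete for consequence over $V$ from finitely many premises [Hájek, 98], [Esteva, Godo & Montagna, 01]. Its rules are modus ponens and, where applicable, "from $A$ infer $\Delta A$". We write "by PC" when using a substitution instance of such a consequence. We also use the theorem of [McNaughton, 51]: the truth functions of $Ł_\infty$ are the continuous maps $[0,1]^m\to[0,1]$ that agree at each point with one of finitely many affine forms with integer coefficients.

*Definable* means first-order definable without parameters, in $(\mathbb R,+,-,<,0,1)$ for $Ł_\Delta$ and in the ordered field $\mathbb R$ for $Ł\Pi$. Both structures have effective quantifier elimination. For $Ł_n$, all relations on $V$ count as definable. Truth functions are definable, and so are infima of definable families.

**Lemma 2.1** *In a calculus with coefficients:*

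*(a) Every definable subset of $V^m$ is defined by a crisp formula.*

*(b) For each definable $D:V^m\to V$ there are a formula $\delta$ and an integer $N$ such that, for all $y$,*
$$\delta(y)\le N\cdot D(y),\qquad\text{and}\qquad \delta(y)>0\ \text{ if }\ D(y)>0. \tag{1}$$

*Proof:* In $Ł_n$ every truth value has a definable coefficient. This gives (a), and for (b) we take $\delta=[D>0]$ and $N=n-1$.

Otherwise, let "polynomial" mean a polynomial with integer coefficients, affine in the case of $Ł_\Delta$. The truncation of a polynomial $P$ to $[0,1]$ is a truth function, as one sees by substituting monomials in a McNaughton function. Hence so are $\min(1,|P|)$ and the characteristic function of $P>0$. Quantifier elimination gives (a).

For (b), define the graph of $D$ by sign conditions on finitely many polynomials $P_j(y,z)=\sum_k b_{jk}(y)z^k$. Put
$$\delta=[D>0]\wedge\bigwedge_{j,k}\big(\min(1,|b_{jk}|)\vee[b_{jk}=0]\big),$$
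and let $N$ bound $\sum_{j,k}|b_{jk}|$ on the cube. Clearly $\delta$ and $D$ have the same zeros. Suppose $z=D(y)>0$. Some $P_j(y,\cdot)$ vanishes at $z$ without vanishing identically, since otherwise all points near $z$ would also be values of $D$ at $y$. Take the least $k$ with $b_{jk}(y)\ne0$. Dividing by $z^k$ and using $z\le1$, we get
$$\delta(y)\le|b_{jk}(y)|\le z\sum_{l>k}|b_{jl}(y)|\le N\cdot z.\qquad∎$$

**Lemma 2.2** *If $e(x,y)$ is a formula of $Ł_\infty$ and $D(y)=\min_x e(x,y)$, then (1) holds for some $N$ and some formula $\delta$ of $Ł_\infty$.*

*Proof:* $D$ is continuous. By quantifier elimination it agrees at each point with one of finitely many rational affine forms. Let $N$ clear their denominators, and apply McNaughton's theorem to $\min(1,N\cdot D)$. ∎

Since $N$ may be increased, we always take it of the form $2^k$ with $k\ge1$, and common to the finitely many functions under consideration.

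## 3 KRIPKE MODELS, CAPACITIES, POSSIBILITIES

We add a modality $\Diamond$, which may be nested freely. A formula is *closed* if every occurrence of an atom lies in the scope of a modality. The letters $C,C'$ denote closed formulas.

A *capacity* on $W$ is a monotone map $\mu$ from a $\sigma$-field of subsets of $W$ to $V$, with $\mu(\emptyset)=0$ and $\mu(W)=1$. It is *continuous* if it preserves limits of monotone sequences. It is *finite* if its domain is the power set of a finite set.

**Definition 3.1** *A model $K=\langle W,\Vdash,\mu\rangle$ consists of a capacity and a measurable $V$-valued evaluation of the atoms. Connectives are evaluated pointwise, and*
$$\|\Diamond A\|=\int\|A\|\,d\mu,\qquad\text{where}\quad\int h\,d\mu=\sup_{t\in[0,1]}\big(t\wedge\mu\{h\ge t\}\big).$$
*The model is possibilistic if $\mu(X)=\sup_{w\in X}\pi(w)$ for all $X\subseteq W$, where $\pi:W\to V$ has supremum 1. It is an MVS5-model if moreover $\pi=1$.*

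In a possibilistic model $\|\Diamond A\|=\Pi(A)$. A formula *holds* in $K$ if it has value 1 in every world. Relative to a class of models, $\Gamma\models F$ means that $F$ holds whenever all members of $\Gamma$ hold.

**Lemma 3.2** *$\int h\,d\mu\le\gamma$ iff $\mu\{h\ge t\}\le\gamma$ for all $t>\gamma$. Dually, $\int h\,d\mu\ge\gamma$ iff $\mu\{h\ge t\}\ge\gamma$ for all $t<\gamma$.*

*Proof:* Only the last "only if" is not immediate. Let $t\le s<\gamma$. Some $t'$ has $t'\wedge\mu\{h\ge t'\}>s$, so $\mu\{h\ge t\}>s$. Now let $s$ tend to $\gamma$. ∎

**Definition 3.3** *A law is a propositional combination of formulas $\Diamond\beta$, where each $\beta$ is a Boolean combination of formulas $\Delta q$ with $q$ atomic. A capacity obeys a law if the law holds under every evaluation. A $\Lambda$-capacity obeys all laws in the set $\Lambda$. We call $\Lambda$ locally finite if for each $k$ there is a finite $\Lambda_k\subseteq\Lambda$ such that every finite $\Lambda_k$-capacity on $k$ points obeys $\Lambda$.*

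Laws are essentially the two-layer formulas of [Hájek, Godo & Esteva, 95]. With $X=\Delta q$ and $Y=\Delta q'$, the laws
$$\Diamond(X\vee Y)\leftrightarrow\Diamond X\vee\Diamond Y,\qquad \Diamond(X\wedge Y)\leftrightarrow\Diamond X\wedge\Diamond Y,$$
$$\Diamond(X\wedge\neg Y)\leftrightarrow\Diamond X\ominus\Diamond(X\wedge Y)$$
express maxitivity, minitivity and finite additivity respectively.

If $\Lambda$ or $V$ is finite, then $\Lambda$ is locally finite. The inequalities defining belief functions (completely monotone capacities) are laws by Lemma 2.1(a). They too form a locally finite set, since on $k$ points those of order at most $k$ already make the Möbius masses non-negative.

Notice that if $\nu$ is a $\Lambda$-capacity and $\eta$ is a Boolean homomorphism from a power set into its domain, then $\nu\circ\eta$ is a $\Lambda$-capacity.

The following notation is used in both of the next sections. Fix a finite set $\Gamma$ and a formula $F$, with atoms $p=(p_1,\dots,p_r)$. Let
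$$c_1=\Diamond A_1,\ \dots,\ c_m=\Diamond A_m,\qquad A_1=True,$$
list $\Diamond True$ and their subformulas beginning with $\Diamond$, with subformulas coming first. There are propositional formulas $a_i(x,y)$, $f(x,y)$, $g(x,y)$ such that
$$A_i=a_i(p,c),\qquad F=f(p,c),\qquad \textstyle\bigwedge\Gamma=g(p,c),$$
and $y_j$ occurs in $a_i$ only for $j<i$. For $y\in V^m$ put $W_y=\{x\in V^r\mid g(x,y)=1\}$.

**Lemma 3.4** *Let $\mu$ be a capacity on the power set of some $W\subseteq W_y$, with $\int a_i(\cdot,y)\,d\mu=y_i$ for all $i$. Then putting $\|p_k\|_x=x_k$ gives a model of $\Gamma$ in which $\|F\|_x=f(x,y)$.*

*Proof:* By induction on $i$, $\|A_i\|_x=a_i(x,y)$ and $\|c_i\|=y_i$. ∎

## 4 THE LOGICS $MVSI(\Lambda)$ AND THEIR RELATION TO THE LAWS OF CRISP EVENTS

Throughout this section we fix a calculus with coefficients.

**Definition 4.1** *The logic $MVSI(\Lambda)$ of the Sugeno integral extends the propositional calculus by all substitution instances of the laws in $\Lambda$, the axioms*

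- (S1) $\Diamond C\leftrightarrow C$
- (S2) $\Diamond A\to\Diamond\big(\Diamond A\ominus2(\Diamond A\ominus A)\big)$
- (S3) $\Diamond\big(\Diamond A\oplus2(A\ominus\Diamond A)\big)\to\Diamond A$
- (S4) $C\wedge\Diamond A\to\Diamond(C\wedge A)$
- (S5) $\Diamond(C\vee A)\to C\vee\Diamond A$

*and the rule* (Mon): *from $A\to B$ infer $\Diamond A\to\Diamond B$. The logic $MVSI^c(\Lambda)$ has in addition*

- (S6) $\Diamond[\Diamond A<A]\to\Diamond A$
- (S7) $\Diamond A\to\Diamond[\Diamond A\le A]$.

Rules may be applied to premises. Theorems are closed under substitution, and provable equivalents may replace each other by (Mon) and PC.

Axioms (S4) and (S5) are the familiar homogeneity properties of the Sugeno integral (cf. [Marichal, 00]). Axioms (S2) and (S3) say that doubling the deviation of $A$ from its integral leaves the integral unchanged. They play the role that $\Diamond(A\&A)\leftrightarrow\Diamond A\,\&\,\Diamond A$ has in the fuzzy S5 of [Hájek, 98].

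**Lemma 4.2** *$MVSI(\Lambda)$ is sound for $\Lambda$-capacities, and $MVSI^c(\Lambda)$ for continuous ones.*

*Proof:* The rules, the laws and (S1) are clear. For the rest we use Lemma 3.2, with $h=\|A\|$ and $\gamma=\|\Diamond A\|$. Axioms (S2) and (S3) follow from
$$\{\gamma\ominus2(\gamma\ominus h)\ge t\}\supseteq\{h\ge(\gamma+t)/2\}\quad(t<\gamma),$$
$$\{\gamma\oplus2(h\ominus\gamma)\ge t\}\subseteq\{h\ge(\gamma+t)/2\}\quad(t>\gamma).$$
For (S4), $\|C\|\wedge h$ and $h$ have the same $t$-cuts when $t<\|C\|$. The case of (S5) is dual. For (S6) and (S7), let $t$ tend to $\gamma$ in Lemma 3.2 and use continuity. ∎

**Theorem 4.3** *(Completeness). Over a calculus with coefficients, the following are equivalent for any set $\Lambda$ of laws:*

*(a) $MVSI(\Lambda)$ proves every law obeyed by all finite $\Lambda$-capacities.*

*(b) For all finite $\Gamma$ and all $F$, $\Gamma\vdash F$ in $MVSI(\Lambda)$ iff $\Gamma\models F$ over $\Lambda$-capacities.*

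*Both hold if $\Lambda$ is locally finite. Whenever they hold, $MVSI^c(\Lambda)$ is complete for finite premise sets over continuous $\Lambda$-capacities, and also over finite ones.*

The proof occupies the rest of this section. We first iterate the doubling axioms.

**Lemma 4.4** *Let $c=\Diamond A$ and $N=2^k$, $k\ge1$. From (S2) and (Mon) one proves $c\leftrightarrow\Diamond(c\ominus N(c\ominus A))$. From (S3) and (Mon) one proves $c\leftrightarrow\Diamond(c\oplus N(A\ominus c))$.*

*Proof:* Put $B'=c\ominus2(c\ominus B)$. If $\vdash\Diamond B\leftrightarrow c$, then $\vdash\Diamond B'\leftrightarrow c$. One direction is (S2) with replacement, and the other follows from the tautology $B'\to B$. Starting with $B=A$, the $k$-th iterate is equivalent by PC to $c\ominus2^k(c\ominus A)$. The second claim is dual. ∎

Let $T=\{-,0,+\}^m$, $T_i^+=\{s\mid s_i=+\}$ and $T_i^{\ge}=\{s\mid s_i\ne-\}$. For $s\in T$, let $d_s(x,y)$ be the largest of the numbers
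$$a_i(x,y)\ominus y_i\quad(s_i\ne+),\qquad y_i\ominus a_i(x,y)\quad(s_i\ne-).$$
Put $D_s(y)=\inf_{x\in W_y}d_s(x,y)$ and $R(y)=\{s\mid D_s(y)=0\}$. Thus $R(y)$ consists of the patterns that can be approximated arbitrarily well in $W_y$.

**Definition 4.5** *A family $z=(z_X)_{X\subseteq T}$ of truth values fits $y$ if*

*(i) $z_{T_i^+}\le y_i\le z_{T_i^\ge}$ for all $i$, and*

*(ii) $z_X=z_{X\cap R(y)}$ for all $X\subseteq T$.*

This relation is definable, so it is defined by a crisp formula $\theta(y,z)$. For any family of formulas $E_s$ we write $E_X$ for $\bigvee_{s\in X}E_s$.

**Lemma 4.6** *(Main Lemma) There are crisp formulas $E_s$ $(s\in T)$, exhaustive and mutually exclusive by PC, such that $\Gamma\vdash\theta\big(c,(\Diamond E_X)_X\big)$.*

*Proof:* Take $\delta_s$ and $N$ for the functions $D_s$ from Lemma 2.1, and put $\delta=\bigwedge_s(\delta_s\vee[\delta_s=0])$. Then $\delta$ is positive everywhere, and
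$$D_s(y)>0\ \text{ implies }\ \delta(y)\le N\cdot D_s(y).\tag{2}$$
Define
$$U_i=[\delta(c)\le N(A_i\ominus c_i)],\qquad L_i=[\delta(c)\le N(c_i\ominus A_i)].$$
These exclude each other. Let $E_s$ be the conjunction over $i$ of $U_i$, $L_i$ or $\neg U_i\wedge\neg L_i$, according as $s_i$ is $+$, $-$ or $0$. Then $E_{T_i^+}$ is equivalent to $U_i$, and $E_{T_i^\ge}$ to $\neg L_i$.

For (i), PC gives
$$(c_i\oplus\delta(c))\wedge U_i\to c_i\oplus N(A_i\ominus c_i),$$
$$c_i\ominus N(c_i\ominus A_i)\to(c_i\ominus\delta(c))\vee\neg L_i.$$
By (Mon), (S4), (S5) and Lemma 4.4 we obtain
$$(c_i\oplus\delta(c))\wedge\Diamond U_i\to c_i,\qquad c_i\to(c_i\ominus\delta(c))\vee\Diamond\neg L_i.$$
Now $y_i\oplus\delta(y)>y_i$ unless $y_i=1$, and $y_i\ominus\delta(y)<y_i$ unless $y_i=0$. Hence PC yields $\Diamond U_i\to c_i$ and $c_i\to\Diamond\neg L_i$.

For (ii), regard $E_s$ as a propositional formula in $(x,y)$. If it is true and $g(x,y)=1$, then
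$$N\cdot D_s(y)\le N\cdot d_s(x,y)<\delta(y),$$
so $s\in R(y)$ by (2). For $R\subseteq T$, let $H_R$ be a crisp formula defining $\{y\mid R(y)=R\}$. By PC, $\Gamma\vdash H_R(c)\wedge E_X\to E_{X\cap R}$. By (Mon) and (S4),
$$\Gamma\vdash H_R(c)\wedge\Diamond E_X\to\Diamond E_{X\cap R}.$$
Also $\vdash\Diamond E_{X\cap R}\to\Diamond E_X$. These finitely many formulas give (ii) by PC. ∎

Next we build the model.

**Lemma 4.7** *If a finite $\Lambda$-capacity $\nu$ on $T$ fits $y$, then some $\Lambda$-capacity $\mu$ on the power set of $W_y$ has $\int a_i(\cdot,y)\,d\mu=y_i$ for all $i$.*

*Proof:* By (ii), $\nu(R(y))=1$, so $R(y)$ and $W_y$ are non-empty. For $s\in R(y)$ choose an ultrafilter $u_s$ on $W_y$ containing all the sets $\{x\mid d_s(x,y)<\varepsilon\}$, $\varepsilon>0$. For other $s$ choose any ultrafilter. The map $\eta(X)=\{s\mid X\in u_s\}$ is a Boolean homomorphism, so $\mu=\nu\circ\eta$ is a $\Lambda$-capacity.

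Let $X=\{x\in W_y\mid a_i(x,y)\ge t\}$. If $t>y_i$, then $\eta(X)\cap R(y)\subseteq T_i^+$, so $\mu(X)\le y_i$ by (i) and (ii). If $t<y_i$, then $\eta(X)\supseteq T_i^\ge\cap R(y)$, so $\mu(X)\ge y_i$. Apply Lemma 3.2. ∎

*Proof of Theorem 4.3:* Assume (a) and $\Gamma\models F$. Let $Z$ be the set of families $z$ that fit some $y$ for which $f(x,y)<1$ for some $x\in W_y$. This set is definable; let the crisp formula $\zeta$ define its complement. By Lemmas 4.7 and 3.4, no $\Lambda$-capacity on $T$ lies in $Z$.

Order $T$ and take atoms $q_s$. Let $\beta_s$ say that $s$ is the first index for which $\Delta q_s$ is true, the last index also covering the case that there is none. In any model with a $\Lambda$-capacity, $X\mapsto\|\Diamond\beta_X\|$ is a $\Lambda$-capacity on $T$. So all $\Lambda$-capacities obey the law $\zeta((\Diamond\beta_X)_X)$, and it is provable by (a). Substituting $E_s$ for $q_s$ gives $\vdash\zeta((\Diamond E_X)_X)$. By the definition of $Z$, $f(x,y)$ is a propositional consequence of $g(x,y)$, $\theta(y,z)$ and $\zeta(z)$. Lemma 4.6 now gives $\Gamma\vdash F$. With soundness, this proves (b).

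Conversely, a law obeyed by all finite $\Lambda$-capacities is obeyed by all $\Lambda$-capacities, because each evaluation of it involves only a finite subfield. Thus (b) implies (a).

Let $\Lambda$ be locally finite, and let $\lambda$ be a law in $q_1,\dots,q_k$ obeyed by all finite $\Lambda$-capacities. Let $\beta_s$, for $s\in Q=\{0,1\}^k$, now be the elementary conjunctions of the $\Delta q_j$. The following finitely many formulas are provable:

- $\neg\Diamond\beta_\emptyset$ and $\Diamond\beta_Q$;
- $\Diamond\beta_X\to\Diamond\beta_Y$ for $X\subseteq Y\subseteq Q$;
- the results of substituting formulas $\beta_X$ for the atoms in members of $\Lambda_{2^k}$.

Up to replacement, these formulas and $\lambda$ are propositional combinations of the $\Diamond\beta_X$. Any values satisfying the list form a $\Lambda$-capacity on $Q$, and so satisfy $\lambda$. Hence $\vdash\lambda$ by PC, and (a) holds.

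For $MVSI^c(\Lambda)$, redefine $R(y)$ as the set of sign patterns of $(a_i(x,y)-y_i)_i$ attained on $W_y$. Take $U_i=[c_i<A_i]$ and $L_i=[A_i<c_i]$. In Lemma 4.6, condition (i) is now (S6) and (S7). Condition (ii) follows as before, since the truth of $g$ and $E_s$ gives $s\in R(y)$ by definition. In Lemma 4.7, replace $W_y$ by a finite subset containing any prescribed point and a point $x_s$ of each pattern $s\in R(y)$, and let $u_s$ be principal at $x_s$. The argument from (a) then derives $F$ from $\Gamma$ whenever $\Gamma\models F$ over finite $\Lambda$-capacities. Finite capacities are continuous, so Lemma 4.2 finishes the proof. ∎

**Corollary 4.8** *For finite $\Lambda$, consequence from finite premise sets is decidable in both logics.*

*Proof:* $\Gamma\nvdash F$ iff some $\Lambda$-capacity on $T$ lies in $Z$. This is decided by quantifier elimination, or by inspection if $V$ is finite. ∎

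Condition (a) can fail. Over $[0,1]$, the laws $[k\Diamond X<1]\vee[\Diamond X=1]$, $k\ge1$, force a capacity to be two-valued, but no finite subset of them does. Hence they do not prove $[\Diamond X=0]\vee[\Diamond X=1]$.

## 5 THE LOGIC $QFL_2$ AND A REAL-VALUED BELIEF LOGIC

Over $Ł_\Delta$ and $Ł\Pi$, the logic of possibility distributions differs from both logics of maxitive capacities given by Theorem 4.3. On the one hand, (S6) holds in possibilistic models, by the next lemma. It fails for $\|A\|_w=w$ and the two-valued capacity given by an ultrafilter on $(0,1]$ converging to 0. On the other hand, (S7) holds in all finite models but fails for $W=[0,1)$, $\pi=1$, $\|A\|_w=w$. In particular the finite model property fails.

From now on models are possibilistic, and the base may be any of the four calculi.

**Lemma 5.1** *The following formulas hold in all possibilistic models:*

- (P) $\Diamond(A\vee[\Diamond B<B])\to\Diamond A\vee\Diamond B$
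- (P′) $\Diamond(A\oplus(B\ominus\Diamond B))\to\Diamond A\vee\Diamond B$.

*Proof:* If $\|B\|_w\le\Pi(B)$, the argument of the first $\Diamond$ has value $\|A\|_w$ at $w$. Otherwise $\pi(w)\le\Pi(B)$. ∎

**Definition 5.2** *Over a calculus with coefficients, MVKD45 has the modal axioms (S1), (S2), (P) and the rule (Mon). Over $Ł_\infty$, (P′) replaces (P). MVS5 has in addition $A\to\Diamond A$.*

For $J\subseteq\{1,\dots,m\}$ put
$$W_{y,J}=\{x\in W_y\mid a_j(x,y)\le y_j\text{ for all }j\in J\}.$$

**Lemma 5.3** *For all $i$ and $J$ there is a propositional formula $\delta_{iJ}(y)$ such that, in MVKD45,*
$$\Gamma\vdash c_i\to(c_i\ominus\delta_{iJ}(c))\vee\bigvee_{j\in J}c_j,\tag{3}$$
*and $\delta_{iJ}(y)=0$ implies $\sup_{x\in W_{y,J}}a_i(x,y)\ge y_i$. Over $Ł_n$ and $Ł_\infty$ it implies $a_i(x,y)\ge y_i$ for some $x\in W_{y,J}$.*

*Proof:* With coefficients, obtain $\delta_{iJ}$ and $N$ from Lemma 2.1 for
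$$D(y)=\inf\{y_i\ominus a_i(x,y)\mid x\in W_{y,J}\}.$$
On $W_{y,J}$ we have $\delta_{iJ}(y)\le N\cdot(y_i\ominus a_i(x,y))$. So PC gives
$$\Gamma\vdash c_i\ominus N(c_i\ominus A_i)\to(c_i\ominus\delta_{iJ}(c))\vee\bigvee_{j\in J}[c_j<A_j].$$
Apply (Mon). By Lemma 4.4 the left side becomes $c_i$. On the right, use (P) once for each $j\in J$ and then (S1). This gives (3).

Over $Ł_\infty$, apply Lemma 2.2 to
$$e=\neg g\oplus(y_i\ominus a_i)\oplus\bigoplus_{j\in J}(a_j\ominus y_j).$$
When $g=1$ we have $\delta_{iJ}\le N\cdot(y_i\ominus a_i)+N\cdot\sum_{j\in J}(a_j\ominus y_j)$. So PC gives
$$\Gamma\vdash c_i\ominus N(c_i\ominus A_i)\to(c_i\ominus\delta_{iJ}(c))\oplus\bigoplus_{j\in J}N(A_j\ominus c_j).$$
Proceed as before, using (P′) $N$ times for each $j$.

In both cases $\delta_{iJ}(y)=0$ implies $D(y)=0$. This gives the remaining claims, since over $Ł_n$ and $Ł_\infty$ the infimum is then attained. ∎

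Call $y$ *coherent* if $y_1=1$ and, whenever $y_i>0$,
$$\sup\{a_i(x,y)\mid x\in W_{y,J(i)}\}\ge y_i,\qquad\text{where }J(i)=\{j\mid y_j<y_i\}.$$
We use the least specific distribution compatible with $y$, a standard device (cf. the canonical models of [Rodriguez et al., 22]).

**Lemma 5.4** *Let $y$ be coherent, and put $\pi(x)=\inf\{y_j\mid a_j(x,y)>y_j\}$ for $x\in W_y$. Then $\pi$ attains the value 1, and $\sup_x(\pi(x)\wedge a_i(x,y))=y_i$ for all $i$.*

*Proof:* By definition $\pi(x)\wedge a_i(x,y)\le y_i$. On $W_{y,J(i)}$ we have $\pi\ge y_i$, so coherence gives the reverse inequality. For $i=1$ this set is non-empty and $\pi=1$ on it. ∎

**Theorem 5.5** *(Completeness). Over each of $Ł_n$, $Ł_\infty$, $Ł_\Delta$ and $Ł\Pi$, and for finite $\Gamma$, $\Gamma\vdash F$ in MVKD45 iff $\Gamma\models F$ over possibilistic models. The same holds for MVS5 and MVS5-models. Over $Ł_n$ and $Ł_\infty$, models with at most $m+1$ worlds suffice.*

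*Proof:* Soundness follows from Lemmas 4.2 and 5.1. Suppose $\Gamma\nvdash F$. Since $\Gamma$ proves $c_1$ and all the formulas (3), PC gives $x^0$ and $y$ such that $g(x^0,y)=1$, $f(x^0,y)<1$, $y_1=1$, and all the formulas (3) are true at $y$.

If $y_i>0$, then (3) for $J=J(i)$ forces $\delta_{iJ}(y)=0$. So $y$ is coherent, and Lemmas 5.4 and 3.4 give a countermodel. Over $Ł_n$ and $Ł_\infty$, keep only $x^0$ and one witness from Lemma 5.3 for each $i$ with $y_i>0$.

For MVS5, add the formulas $A_j\to c_j$ to $\Gamma$. The list $c$ is unchanged, and the construction now gives $\pi=1$. ∎

The failure of the finite model property over $Ł_\Delta$ does not raise the complexity.

**Corollary 5.6** *Over $Ł_\Delta$, consequence from finite premise sets in MVKD45 is coNP-complete.*

*Proof:* By the last proof, $\Gamma\nvdash F$ iff there are a coherent $y$ and $x^0\in W_y$ with $f(x^0,y)<1$. Guess the ordering, with ties, of $0,y_1,\dots,y_m$. For $x^0$, and for a further tuple $x^i$ for each $y_i>0$, guess which affine case applies at each connective of $f$, $g$ and the $a_j$. The conditions on $x^0$ and the conditions $x^i\in W_{y,J(i)}$ become systems of strict and weak linear inequalities.

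For fixed $y$, the set $W_{y,J(i)}$ is the finite union of the solution sets of these guesses. The closure of a non-empty solution set is compact and is obtained by making all inequalities weak. So coherence at $i$ says that, for some guess, the system has a solution $x^i$, and its weak version has a solution at which the affine form for $a_i$ is at least $y_i$. Together with $y_1=1$, this is one linear system of polynomial size, whose solvability is decidable in polynomial time.

For hardness, replace each atom $q$ of a classical formula by $\Delta q$. ∎

For infinite theories we add an Archimedean rule, of the kind used for S5 in [Castaño, Díaz Varela & Savoy, 24]:

$(\omega)$ from $B\vee[kA<1]$ for all $k\ge1$ infer $B\vee[A=0]$.

Over $Ł_n$ it is redundant. We use the lemma of [Rasiowa & Sikorski, 50]: given countably many joins in a Boolean algebra, every non-zero element lies in an ultrafilter preserving them.

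**Theorem 5.7** *Over a calculus with coefficients and with countably many atoms, MVKD45 and MVS5 extended by $(\omega)$ are sound and complete for arbitrary sets of premises.*

*Proof:* Soundness is clear. Suppose $\Gamma\nvdash F$. By PC, the formulas $\Delta A$ modulo $\Gamma$-provable equivalence form a Boolean algebra $\mathcal B$. By $(\omega)$, $[0<A]$ is the join of the elements $[kA=1]$. Call an ultrafilter $u$ *Archimedean* if it preserves these joins, and for such $u$ put
$$e_u(A)=\sup\{q\in\mathbb Q\cap[0,1]\mid[q\le A]\in u\},$$
where $[q\le A]$ comes from Lemma 2.1(a).

For any tuple of formulas, $u$ determines by PC an ultrafilter of definable sets, which converges to the tuple of their $e_u$-values. So $e_u$ commutes with the continuous connectives, whose graphs are closed. If $e_u(A)=1$, no $[k\neg A=1]$ lies in $u$, so $\Delta A\in u$. The converse is clear, so $e_u$ commutes with $\Delta$. It then commutes with the product residuum, whose graph is defined by the other connectives. Thus $e_u$ is a propositional evaluation making all consequences of $\Gamma$ true. By Theorem 5.5 these include all valid formulas.

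Choose an Archimedean $u_0$ containing $\neg\Delta F$. Put $e_0=e_{u_0}$ and $\rho(A)=e_0(\Diamond A)$. Let $W$ consist of the $e_u$ that agree with $e_0$ on closed formulas, and put
$$\pi(e)=\inf\{\rho(B)\mid e(B)>\rho(B)\}.$$
It suffices to prove $\sup_{e\in W}(\pi(e)\wedge e(A))=\rho(A)$ for all $A$. Indeed, $\sup\pi=1$ then follows with $A=True$, and induction gives $\|A\|_e=e(A)$, so that $\Gamma$ holds and $F$ fails at $e_0$. In the case of MVS5, $\pi=1$.

The inequality $\le$ is immediate. For the other, fix a rational $d$ with $0\le d<\rho(A)$. The set $I=\{E\in\mathcal B\mid\rho(E)\le d\}$ is an ideal. It contains every closed crisp formula false under $e_0$, by (S1). It does not contain $[d<A]$, because $[d<\Diamond A]\to[d<\Diamond[d<A]]$ is valid.

We claim that the chosen joins survive in $\mathcal B/I$. This means that if $E'=E\wedge[0<B]\notin I$, then $E\wedge[kB=1]\notin I$ for some $k$. The $e_0$-values of closed formulas form an MV-subalgebra of $[0,1]$, which is finite or dense and contains $\rho(E')>d$. So there is a closed $C$ with $e_0(C)<\rho(E')$ such that every larger value in this subalgebra exceeds $d$. Put $C'=\Diamond(E'\wedge(C\oplus B))$. The formula
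$$[C<\Diamond E']\to[C<C']\wedge\big[C'\le\Diamond(E\wedge[C'\ominus C\le2B])\big]$$
is valid. For the first conjunct, take a world in $E'$ with $\pi>\|C\|$. For the second, apply Lemma 3.2 with $t=(\|C\|+\|C'\|)/2$.

It follows that $e_0(C')>e_0(C)$, so $e_0(C')>d$, and $E\wedge[C'\ominus C\le2B]\notin I$. Choose $k$ with $e_0(k(C'\ominus C))=1$. By PC,
$$[C'\ominus C\le2B]\to[2kB=1]\vee[k(C'\ominus C)<1],$$
and the last disjunct lies in $I$. Hence $E\wedge[2kB=1]\notin I$, proving the claim.

The Rasiowa–Sikorski lemma in $\mathcal B/I$ now gives an Archimedean $u$ that contains $[d<A]$ and is disjoint from $I$. Then $e_u\in W$ and $e_u(A)\ge d$. If $\rho(B)\le d$, then $[\Diamond B<B]\in I$ by (P), so $e_u(B)\le\rho(B)$. Therefore $\pi(e_u)\ge d$. Letting $d$ tend to $\rho(A)$ finishes the proof. ∎

We turn to $QFL_2$. Its only modality is binary, with $\|A\lhd B\|=\min(1,1-\Pi(A)+\Pi(B))$. Here $\Diamond A$ abbreviates $True\lhd A$.

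**Definition 5.8** *The calculus for $QFL_2$ extends the propositional calculus by the rule "from $A\to B$ infer $A\lhd B$" and the axioms*

- (Q1) $(A\lhd B)\to((B\lhd G)\to(A\lhd G))$
- (Q2) $(A\lhd B)\to((A\vee G)\lhd(B\vee G))$
- (Q3) $(C\lhd C')\leftrightarrow(C\to C')$
- (Q4) $\Diamond A\lhd A$
- (Q5) $A\lhd(\Diamond A\ominus2(\Diamond A\ominus A))$
- (Q6) $[\Diamond A<A]\lhd A$.

*Over $Ł_\infty$, (Q6) is replaced by $(A\oplus(B\ominus\Diamond B))\lhd(A\vee B)$.*

The first two axioms come from two-valued qualitative possibility logic [Fariñas & Herzig, 91], and (Q2) is among the candidates suggested in [Hájek et al., 94].

**Theorem 5.9** *Over each of the four bases, this calculus is sound and complete for $QFL_2$-consequence from finite premise sets.*

*Proof:* (Q1)–(Q4) are valid by inspection, and (Q5), (Q6) by the validity of (S2), (P) and (P′).

For completeness, (Q5), the rule and (Q1) give $A\lhd\Diamond A$. With (Q4) and (Q1) we get $(A\lhd B)\leftrightarrow(\Diamond A\lhd\Diamond B)$, and so by (Q3)
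$$\vdash(A\lhd B)\leftrightarrow(\Diamond A\to\Diamond B).\tag{4}$$
Hence (Mon), replacement, (S1) and (S2) are derivable. By (4), axiom (Q2) gives
$$(\Diamond A\to\Diamond B)\to(\Diamond(A\vee B)\to\Diamond B)$$
and the symmetric formula. By PC these give $\Diamond(A\vee B)\to\Diamond A\vee\Diamond B$. Then (Q6) yields (P), or (P′) over $Ł_\infty$.

So the calculus contains MVKD45. By (4), every formula is provably equivalent to one whose only modality is $\Diamond$, and Theorem 5.5 applies. ∎

## 6 CONCLUDING REMARKS AND FUTURE WORK

Theorem 5.5 answers questions (1) and (4) of [Hájek et al., 94]. Its three modal schemata mention neither $n$ nor the atoms, and the same schemata serve for real values with $\Delta$. Theorem 5.9 answers their question (3), and Theorem 4.3 extends completeness to every locally finite set of laws on capacities. The following questions are not settled here.

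(1) For which $\Lambda$ does the rule $(\omega)$ make $MVSI(\Lambda)$ complete for infinite theories? The proof of Theorem 5.7 uses maxitivity.

(2) For which $\Lambda$ does adding (S6) alone axiomatize the $\Lambda$-capacities that are continuous from below?

(3) What is the exact complexity of the problems in Corollary 4.8?

## References

[Bou, Esteva & Godo, 15] On possibilistic modal logics defined over MTL-chains. In *Petr Hájek on Mathematical Fuzzy Logic*, Springer.

[Castaño, Díaz Varela & Savoy, 24] Strong standard completeness theorems for S5-modal Łukasiewicz logics. arXiv:2408.04757.

[Dubois, Godo & Rico, 26] Implication-based qualitative integrals and a logical formalization. IPMU 2026.

[Esteva, Godo & Montagna, 01] The ŁΠ and ŁΠ½ logics: two complete fuzzy systems joining Łukasiewicz and product logics. *Arch. Math. Logic* 40.

[Fariñas & Herzig, 91] A modal analysis of possibility theory. In *Fundamentals of Artificial Intelligence Research*, Springer.

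[Flaminio, Godo & Marchioni, 11] On the logical formalization of possibilistic counterparts of states over n-valued Łukasiewicz events. *J. Logic Comput.* 21.

[Gebhart, Schröder & Wild, 25] Non-expansive quantitative coalgebraic logic. arXiv:2510.11080.

[Hájek, 98] *Metamathematics of Fuzzy Logic*. Kluwer.

[Hájek et al., 94] P. Hájek, D. Harmancová, F. Esteva, P. Garcia, L. Godo. On modal logics for qualitative possibility in a fuzzy setting. UAI 1994; arXiv:1302.6813.

[Hájek, Godo & Esteva, 95] Fuzzy logic and probability. UAI 1995.

[Lewis, 74] Intensional logics without iterative axioms. *J. Philos. Logic* 3.

[Marichal, 00] On Sugeno integral as an aggregation function. *Fuzzy Sets and Systems* 114.

[McNaughton, 51] A theorem about infinite-valued sentential logic. *J. Symbolic Logic* 16.

[Rasiowa & Sikorski, 50] A proof of the completeness theorem of Gödel. *Fund. Math.* 37.

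[Rodriguez et al., 22] R. O. Rodriguez, O. Tuyt, F. Esteva, L. Godo. Simplified Kripke semantics for K45-like Gödel modal logics and its axiomatic extensions. *Studia Logica* 110; arXiv:2105.06570.

[Sugeno, 74] *Theory of Fuzzy Integrals and Its Applications*. Thesis, Tokyo Institute of Technology.

[Zadeh, 78] Fuzzy sets as a basis for a theory of possibility. *Fuzzy Sets and Systems* 1.
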